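# Shared-State Dual Encoders: How Smoothness Splits Between the Towers

Claude

*Autonomous unpublished manuscript*

## Abstract

Some multiplicative dual-encoder heads, such as bilinear value networks, feed a common state to both encoders. The target then has an interaction spectrum at each state, and the gauge can change from state to state. We ask how smoothly the encoders can depend on the state when the target is $C^\beta$ in the state and has interaction rank at most $d$. For states of dimension at least two, we determine the critical smoothness at every order. For encoders with Hölder exponents $\alpha_1,\alpha_2$ it is $\alpha_1+\alpha_2$, unless the two fractional parts sum to more than one. In that case one exponent must first be rounded up to an integer.

Above this threshold, a head of width $O(d)$ represents the target exactly. For targets of arbitrary rank, it attains the worst-state truncation error up to a constant factor. No constant depends on $d$ or on the input spaces, and no spectral gap is needed. Below the threshold, a rank-one target on $N\times N$ inputs forces width $\Omega(N)$. In particular, Lipschitz targets guarantee only $\tfrac12$-Hölder encoders, and $C^{3/2}$ targets guarantee no better common exponent.

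## 1 Introduction

Retrieval, operator learning and goal-conditioned control all score a pair of inputs by an inner product of two encodings. Zhao and Li (2026) analyze these models through the singular values of the target, which they call its interaction spectrum. They split the approximation error into a truncation term and a realization term, which measures how well the encoders can express the leading modes. With separate inputs, each scaled mode is an integral of the target against a fixed function, so it inherits the target's smoothness.

One of their ten model families is different. In a bilinear value network (Hong et al., 2022), one tower reads a state and an action, and the other reads the same state and a goal. The head has the form

$$\boxed{F(s,u,v)\approx\langle f(s,u),g(s,v)\rangle=\sum_{k=1}^{w}f_k(s,u)\,g_k(s,v)}\tag{1}$$

The arguments $(s,u)$ and $(s,v)$ are not drawn from a product measure, so the spectral theory applies one state at a time. It gives a good head at each state but does not say whether these heads fit together.

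Does a smooth target of low interaction rank still have smooth encoders of low width? Our answer has three parts.

- **Threshold:** The two encoders must share the smoothness of the target. Their exponents add, with a surcharge when the addition of the fractional parts produces a carry. (Section 2)
- **Realization:** Above the threshold, smooth encoders of width $O(d)$ attain the rank-$d$ truncation error up to a constant. (Section 3)
- **Usability:** Below the threshold, a rank-one target can force width proportional to the size of the input domain, as a flat spectrum does. (Section 4)

Appendix A discusses prior work. Appendices B and C contain complete proofs.

## 2 The Shared-State Class: Local Gauge and Critical Smoothness

### 2.1 The class and the local interaction spectrum

States lie in $\mathcal S=[0,1]^m$, with the maximum norm. Put $H_1=L^2(\mu_U)$ and $H_2=L^2(\mu_V)$.

**Definition 1 (Local interaction spectrum).** Suppose that $F(s,\cdot,\cdot)\in L^2(\mu_U\otimes\mu_V)$ for every $s$. Let $T(s):H_2\to H_1$ be the integral operator with this kernel. Its singular values $\sigma_1(s)\ge\sigma_2(s)\ge\cdots$ form the *local interaction spectrum*. The target has *rank at most $d$* if $\sigma_{d+1}\equiv0$.

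We view encoders of width $w$ as linear maps $f(s):\mathbb R^w\to H_1$ and $g(s):\mathbb R^w\to H_2$. The head (1) is then the operator $f(s)g(s)^\top$.

For $\beta=r+\theta$ with $r$ a nonnegative integer and $0<\theta\le1$, define

$$[h]_\beta=\max_{|\gamma|=r}\sup_{s\ne t}\frac{\|\partial^\gamma h(s)-\partial^\gamma h(t)\|}{|s-t|^\theta},\qquad \|h\|_\beta=\max_{|\gamma|\le r}\sup_s\|\partial^\gamma h(s)\|+[h]_\beta .$$

We write $h\in C^\beta$ if this norm is finite, so exponent $1$ means Lipschitz. Operators carry the operator norm. Thus $T\in C^\beta$ whenever $F$ is $C^\beta$ in $s$ with values in $L^2(\mu_U\otimes\mu_V)$.

**The gauge is local.** The replacement $(f,g)\mapsto(fA(s),\,gA(s)^{-\top})$ preserves the head for any invertible matrices $A(s)$. If the rank is exactly $d$ at every state, the ranges of $T(s)$ form a trivial vector bundle over the cube. A suitable gauge then makes both encoders $C^\beta$ at width $d$.

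The difficulty comes from states where the rank drops. For a classical example, use polar coordinates about the center of the square and take $T=e^{-1/\rho}nn^\top$ with $n=(\cos\frac\phi2,\sin\frac\phi2)$. This target is infinitely differentiable and has rank at most one. Since $n$ changes sign around a circle, no exact head of width one has continuous encoders. Statewise whitening therefore cannot solve the problem, and some spare width is necessary.

### 2.2 The critical smoothness

**Definition 2 (Critical smoothness).** Let $\alpha_1,\alpha_2>0$ have fractional parts $\{\alpha_1\},\{\alpha_2\}$. The pair *carries* if $\{\alpha_1\}+\{\alpha_2\}>1$. Set

$$\beta^\star(\alpha_1,\alpha_2)=\begin{cases}\alpha_1+\alpha_2&\text{if the pair does not carry,}\\ \min\bigl(\lceil\alpha_1\rceil+\alpha_2,\ \alpha_1+\lceil\alpha_2\rceil\bigr)&\text{if it carries.}\end{cases}$$

For example, $\beta^\star(0.5,0.5)=1$, while $\beta^\star(0.6,0.6)=1.6$.

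## 3 Realization as Multiscale Gauge-Fixing

**Theorem 1 (Smooth encoders of linear width).** Let $\beta>\beta^\star(\alpha_1,\alpha_2)$. There is a constant $C=C(m,\alpha_1,\alpha_2,\beta)$ such that, for every target with $T\in C^\beta$ and every $d\ge1$, some head of width $w\le Cd$ satisfies

$$\|f\|_{\alpha_1},\ \|g\|_{\alpha_2}\le C\|T\|_\beta^{1/2},\qquad \sup_s\|T(s)-f(s)g(s)^\top\|\le C\sup_s\sigma_{d+1}(s).$$

In particular, targets of rank at most $d$ are represented exactly. The conclusion also holds at $\beta=\beta^\star$ if the pair does not carry and neither exponent is an integer.

*Proof idea.* The polar form turns each Taylor polynomial of $T$ into a polynomial in two copies of the state, one for each tower. We regard it as an operator and normalize it at each spatial scale. Without a carry, the normalizing norms of both towers grow as the scale shrinks. Each singular value therefore crosses a fixed window only once. We allocate coordinates at the scales where it crosses, so only $O(d)$ coordinates are in use at any state.

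This gives two smooth factors joined by a bounded but rough middle matrix. We split each increment of that matrix into two parts, which the two towers absorb separately. The full argument is in Appendix B.

The same width controls the squared loss.

**Corollary 1 (The truncation term is attained).** Under the hypotheses of Theorem 1, some head of width at most $Cd$, with the same bounds on its encoders, satisfies

$$\sup_s\bigl\|F(s,\cdot,\cdot)-\langle f(s,\cdot),g(s,\cdot)\rangle\bigr\|^2_{L^2(\mu_U\otimes\mu_V)}\le C\sup_s\sum_{k>d}\sigma_k(s)^2 .$$

Apart from the constant, the right side is the best error of a width-$d$ head with arbitrary, even discontinuous, encoders.

## 4 Lower Bounds and When Smooth Encoders Must Be Wide

**Theorem 2 (Rank one can force width $\Omega(N)$).** Suppose that $\beta<\alpha_1+\alpha_2$, or that $m\ge2$ and $\beta<\beta^\star(\alpha_1,\alpha_2)$. Let $\mu_U,\mu_V$ be uniform on $N$ points. There is a target of rank at most one, with $T\in C^\beta$, for which every exact head with $f\in C^{\alpha_1}$ and $g\in C^{\alpha_2}$ has

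$$w\ge\frac{N}{\lceil\alpha_1\rceil+\lceil\alpha_2\rceil}.$$

If $H_1,H_2$ are infinite-dimensional, a single target of this kind excludes every finite width.

*Proof idea.* The Taylor coefficients of narrow encoders span a proper subspace. In an orthogonal direction, the head vanishes to order $\alpha_1+\alpha_2$. This gives the sum condition.

For the carry, we let the target vanish along a line to the integer order just below $\alpha_1+\alpha_2$. Its leading coefficient must then lie in that subspace at every point of the line. We choose the coefficient too rough for the subspace to follow. The details are in Appendix C.

When $\min(\alpha_1,\alpha_2)\le\beta$, width $N$ always suffices: one encoder is $T$ or its transpose, and the other is the identity. In that range, for $m\ge2$, the worst-case width jumps from $\Theta(N)$ to $\Theta(d)$ as $\beta$ crosses $\beta^\star$.

**Corollary 2 (Equal exponents).** Let $m\ge2$ and fix $d$. Let $\alpha^\star(\beta)$ be the supremum of those $\alpha$ for which all $C^\beta$ targets of rank at most $d$ have exact heads with both encoders in $C^\alpha$ and width bounded independently of $N$. For each integer $j\ge0$:

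| Target smoothness | $\alpha^\star(\beta)$ |
|---|---|
| $2j<\beta\le2j+1$ | $\beta/2$ |
| $2j+1\le\beta\le2j+\frac32$ | $j+\frac12$ |
| $2j+\frac32\le\beta\le2j+2$ | $\beta-j-1$ |

After each odd integer, the next half derivative of the target gains nothing.

## 5 Conclusion

With a shared state, the interaction spectrum alone does not decide whether a narrow head with smooth encoders exists. Above $\beta^\star$, requiring smooth encoders costs only constant factors in width and error. Below $\beta^\star$, even rank one does not help.

Two boundary questions remain open. We do not settle $\beta=\beta^\star$ when the pair carries or contains an integer. For $m=1$, we do not know whether the carry surcharge is necessary. The lower bounds concern the smoothness of exact encoders, and they make no claim about the parameter count of approximating networks.

## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
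- J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.
- J.-M. Bony, F. Broglia, F. Colombini and L. Pernazza. Nonnegative functions as squares or sums of squares. *J. Funct. Anal.*, 2006.
- A. Bunse-Gerstner, R. Byers, V. Mehrmann and N. Nichols. Numerical computation of an analytic singular value decomposition of a matrix valued function. *Numer. Math.*, 1991.
- L. Dieci and T. Eirola. On smooth decompositions of matrices. *SIAM J. Matrix Anal. Appl.*, 1999.
- C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.
- N. R. Franco. Measurability and continuity of parametric low-rank approximation in Hilbert spaces: linear operators and random variables. Preprint, 2024.
- M. I. Freidlin. On the factorization of non-negative definite matrices. *Theory Probab. Appl.*, 1968.
- G. H. Hardy. Weierstrass's non-differentiable function. *Trans. AMS*, 1916.
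- Z.-W. Hong, G. Yang and P. Agrawal. Bilinear value networks. *ICLR*, 2022.
- D. Kressner and H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. *Numer. Linear Algebra Appl.*, 2024.
- L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design*, 1989.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS*, 1934.
- Z. Zhao and S. Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

## Appendix A: Positioning Against Prior Work

The interaction spectrum and the gauge viewpoint are taken from Zhao and Li (2026). They note that bilinear value networks share a state, but do not study the regularity of the encoders in it.

**Smooth matrix decompositions.** Factors as smooth as the matrix are known under nondegeneracy conditions (Dieci and Eirola, 1999) and for analytic dependence on one parameter (Bunse-Gerstner et al., 1991). Franco (2024) studies measurability of parametric low-rank approximations, and their continuity under a gap. Kressner and Lam (2024) bound the error of using one random sketch for all parameter values. Theorem 1 controls the derivatives of both factors in several parameters and allows arbitrary rank drops.

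**Square roots and sums of squares.** The closest analytic results concern the tied case $f=g$. A positive semidefinite matrix function on $\mathbb R^m$ with bounded second derivatives has a Lipschitz square root, of full width (Freidlin, 1968). A nonnegative scalar function with bounded derivatives through order four is a finite sum of squares of functions with Lipschitz gradients (Fefferman and Phong, 1978). This halving of smoothness does not continue to higher orders: in four or more variables, some smooth nonnegative functions are not finite sums of squares of twice continuously differentiable functions (Bony et al., 2006).

With untied towers, the constraint is width rather than positivity. To our knowledge, neither the factorization at all orders with width $O(d)$ nor the carry obstruction was known.

**Borrowed tools.** Polar forms are classical (Ramshaw, 1989), as are the compatibility conditions for Taylor polynomials (Whitney, 1934). Reusing coordinates on separated cubes follows Fefferman and Phong (1978) and Assouad (1983). The telescoping in Lemma 3 is modeled on the equivalence theorem of real interpolation (Bergh and Löfström, 1976). The rough curve in Appendix C is a vector version of the Weierstrass function (Hardy, 1916), analyzed by the standard test for lacunary series.

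## Appendix B: Proofs for Section 3

**Reduction.** It suffices to prove Theorem 1 when

$$\alpha_i=r_i+\theta_i,\quad r_i\in\mathbb Z_{\ge0},\quad\theta_i>0,\quad\theta:=\theta_1+\theta_2\le1,\quad\beta=\alpha_1+\alpha_2 .\tag{2}$$

Indeed, let $\beta>\beta^\star$. If there is no carry, slightly increase any integer exponent. If there is a carry, replace the exponent with the larger fractional part by a number slightly above its ceiling. The new exponents have the form in (2), and their sum is at most $\beta$. Hölder norms on the cube are monotone in the exponent up to constants, so the general case follows.

**Conventions.** Assume (2) and put $r=r_1+r_2$. We will choose a large integer $L\ge5$, then a small $\tau$, then a much smaller $\eta$, all depending only on $m,\alpha_1,\alpha_2$. Constants denoted $C$ depend only on $m,\alpha_1,\alpha_2$ and not on these three choices. Constants in $\lesssim$ and $O(\cdot)$ may also depend on the three choices. No constant depends on $d$.

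Rescale so that $\|T\|_\beta=\eta$, and put $\varepsilon=\sup_s\sigma_{d+1}(s)\le\eta$. Let $\delta_j=L^{-j}$. Let $j_*$ be the largest $j\ge0$ with $\eta\delta_j^\beta\ge\varepsilon$, and set $j_*=\infty$ if $\varepsilon=0$.

Write $B(s,\rho)=\{t\in\mathcal S:|t-s|\le\rho\}$. Consider a polynomial $P$ of degree at most $r$ on a box with sides comparable to $\delta\le1$. By rescaling, three quantities are equivalent: its supremum norm, its normalized $L^2$ norm, and $\sum_\gamma\delta^{|\gamma|}\|\partial^\gamma P(t)\|$ at any point $t$ of the box.

**Atoms.** A function $h$ on such a box, or on $\mathcal S$, is an *atom of type $i$ at scale $\delta$* if

$$\sup\|h\|\lesssim\delta^{\alpha_i},\qquad[h]_{r_i+\theta}\lesssim\delta^{\theta_i-\theta}.$$

We use three elementary facts.

- **(A1)** On a box of size $\delta$, the seminorm bound puts $h$ within $O(\delta^{\alpha_i})$ of its Taylor polynomial of degree $r_i$. Hence an atom satisfies $\|\partial^\gamma h\|\lesssim\delta^{\alpha_i-|\gamma|}$ for $|\gamma|\le r_i$. For the same reason, on such a box the supremum in the definition may be replaced by the normalized $L^2$ norm.
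- **(A2)** By the Leibniz rule, multiplying an atom on a box by a smooth cutoff at scale $\delta$, supported inside the box, gives an atom on $\mathcal S$. A sum of these with bounded overlap is again an atom.
- **(A3)** If each $h_j$ is an atom of type $i$ on $\mathcal S$ at scale $\delta_j$, then $\|\sum_jh_j\|_{\alpha_i}\lesssim1$. Indeed, the derivatives of $h_j$ of order $r_i$ have increments $O(\min\{\delta_j^{\theta_i},\delta_j^{\theta_i-\theta}|s-t|^\theta\})$. These sum to $O(|s-t|^{\theta_i})$ because $0<\theta_i<\theta$.

### B.1 Polar forms of the target

A polynomial $P$ of degree at most $r$ has a unique symmetric multi-affine *polar form* $P[t_1,\dots,t_r]$ with $P[t,\dots,t]=P(t)$. Let $P^\sharp(t,t')$ be this form evaluated at $r_1$ copies of $t$ and $r_2$ copies of $t'$. The map $P\mapsto P^\sharp$ is linear and commutes with affine changes of variable.

Let $P_s$ be the degree-$r$ Taylor polynomial of $T$ at $s$, and put $K_s=P_s^\sharp$. Then

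$$K_s(t,t)=T(t)+O(|t-s|^\beta).\tag{3}$$

Let $\mathcal P_i$ be the space of $H_i$-valued polynomials of degree at most $r_i$, with the Hilbert norms

$$|P|_{s,\delta}^2=\sum_{|\gamma|\le r_i}\delta^{2(|\gamma|-\alpha_i)}\|\partial^\gamma P(s)\|^2 .$$

We regard $K_s$ as the compact operator $\mathcal P_2^*\to\mathcal P_1$ determined by $\mathrm{ev}_t\,K_s\,\mathrm{ev}_{t'}^\top=K_s(t,t')$, where $\mathrm{ev}_t$ is evaluation at $t$. Dual norms and induced operator norms are also written $|\cdot|_{s,\delta}$.

If $|s-t|\le6\delta$, the norms at $(s,\delta)$ and $(t,\delta)$ agree up to a factor $C$. For $\lambda\ge1$ and $P\in\mathcal P_i$,

$$\lambda^{\theta_i}|P|_{s,\delta}\le|P|_{s,\delta/\lambda}\le\lambda^{\alpha_i}|P|_{s,\delta}.\tag{4}$$

Dual norms obey the reciprocal bounds.

**Lemma 1 (Polar forms).** Let $s\in\mathcal S$ and $0<\delta\le1$.

1. $|K_s|_{s,1}\le C\eta$, and $|K_s-K_t|_{s,\delta}\le C\eta$ whenever $|s-t|\le6\delta$.
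2. In the norm $|\cdot|_{s,\delta}$, the operator $K_s$ is within $C(\eta+\varepsilon\delta^{-\beta})$ of an operator of rank at most $Cd$.
3. Let $Y:\mathbb R^n\to\mathcal P_2^*$ satisfy $|Y|_{s,\delta}\le1$, and put $h(t)=(K_tY)(t)$. On $B(s,6\delta)$, the degree-$r_1$ Taylor polynomial of $h$ at $t$ is $K_tY$, and $[h]_{r_1+\theta}\le C\eta\delta^{-\theta_2}$. The symmetric statement holds for $K_t^\top$.

*Proof.* (1) By Taylor's theorem, $P_s-P_t$ is bounded by $C\eta\delta^\beta$ on $B(s,\delta)$. After centering at $s$ and rescaling by $\delta$, its coefficients obey the same bound. The polar form is a fixed linear function of these coefficients, and the norm divides by $\delta^{\alpha_1+\alpha_2}=\delta^\beta$. The bound on $|K_s|_{s,1}$ follows in the same way.

(2) Choose a cube in $\mathcal S$ with vertex $s$ and side $\delta/2$. Place in it an affine copy $\{t_\nu\}$ of a fixed unisolvent set for degree $r$, with Lagrange polynomials $\ell_\nu$. Then $K_s=\sum_\nu\ell_\nu^\sharp P_s(t_\nu)$. Each $P_s(t_\nu)$ is within $C\eta\delta^\beta+\varepsilon$ of an operator of rank at most $d$. For any operator $M$, the operator $\ell_\nu^\sharp M$ has rank at most $C\operatorname{rank}M$ and norm at most $C\delta^{-\beta}\|M\|$. The claim follows.

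(3) Let $t,t'\in B(s,6\delta)$ and $\rho=|t-t'|>0$. Part 1 gives $|K_t-K_{t'}|_{t,\rho}\le C\eta$, and (4) gives $|Y|_{t,\rho}\le C(\rho/\delta)^{\theta_2}$. Therefore

$$\|\partial^\gamma(K_tY-K_{t'}Y)(t)\|\le C\eta\,\delta^{-\theta_2}\rho^{\,r_1+\theta-|\gamma|},\qquad|\gamma|\le r_1 .$$

Put $h_\gamma(t)=(\partial^\gamma(K_tY))(t)$, where $\partial^\gamma$ acts on the polynomial variable. For $|\gamma|<r_1$, the estimate shows that $h_\gamma$ is differentiable, with partial derivatives $h_{\gamma+e_k}$. For $|\gamma|=r_1$, it is the claimed Hölder bound. ∎

### B.2 Allocating coordinates

A *node* $z$ consists of a level $j\le j_*$ and a point $s_z\in\delta_j\mathbb Z^m\cap\mathcal S$. Write $\delta_z=\delta_j$.

Take the singular value decomposition of $K_{s_z}$ in the norms at $(s_z,\delta_z)$. Call a singular value *active* if it lies in $(\tau,1/\tau]$, and let $n_z$ be the number of active values. Let $Y_z:\mathbb R^{n_z}\to\mathcal P_2^*$ be an isometry onto the span of the active right singular vectors. Define $X_z:\mathbb R^{n_z}\to\mathcal P_1^*$ in the same way from $K_{s_z}^\top$. Since $\eta\ll\tau$, all singular values at level $0$ are at most $\tau$.

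**Lemma 2 (Few active directions).** For every $s\in\mathcal S$, the sum of $n_z$ over all nodes with $|s-s_z|\le6\delta_z$ is $O(d)$.

*Proof.* Let $\kappa_{k,j}$ be the $k$th singular value of $K_s$ in the norms at $(s,\delta_j)$. By (4) and the min-max principle, $\kappa_{k,j+1}\ge L^\theta\kappa_{k,j}$.

Suppose the $k$th singular value is active at one of the given nodes, of level $j$. Lemma 1(2) and the definition of $j_*$ give $k\le Cd$. Lemma 1(1) and $\eta\ll\tau$ give $\tau/C\le\kappa_{k,j}\le C/\tau$. For each $k$, geometric growth permits this at only $O(1)$ levels. Each level has $O(1)$ nodes within the given distance of $s$. ∎

Process the nodes from coarse to fine. Give $z$ a set of $n_z$ coordinates in $\{1,\dots,w_0\}$, avoiding those of every earlier node $z'$ for which $B(s_{z'},3\delta_{z'})$ meets $B(s_z,3\delta_z)$. Such a node satisfies $|s_z-s_{z'}|\le6\delta_{z'}$. By Lemma 2, some $w_0=O(d)$ suffices. Let $\pi_z:\mathbb R^{w_0}\to\mathbb R^{n_z}$ be the restriction to the assigned coordinates.

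Choose smooth cutoffs $\zeta_z$ at scale $\delta_z$, equal to $1$ on $B(s_z,2\delta_z)$ and supported in $B(s_z,3\delta_z)$. Define

$$a(t)=\sum_z\zeta_z(t)\,(K_tY_z)(t)\,\pi_z,\qquad b(t)=\sum_z\zeta_z(t)\,(K_t^\top X_z)(t)\,\pi_z .$$

On $B(s_z,6\delta_z)$ we have $|K_tY_z|_{s_z,\delta_z}\le1/\tau+C\eta$. By Lemma 1(3) and (A2), the terms of each level in $a$ sum to an atom of type 1. The same argument applies to $b$, with type 2. Hence (A3) gives

$$\|a\|_{\alpha_1}\lesssim1,\qquad\|b\|_{\alpha_2}\lesssim1.\tag{5}$$

### B.3 Representing the target near a node

**Lemma 3 (Local representation).** For each node $z$, with $\delta=\delta_z$, there are

- a coordinate projection $\Pi_z$ on $\mathbb R^{w_0}$,
- a matrix $W_z=\Pi_zW_z\Pi_z$ with $\|W_z\|\lesssim1$, and
- atoms $p_z=p_z\Pi_z$ and $q_z=q_z\Pi_z$ on $B(s_z,\delta)$, of types 1 and 2 at scale $\delta$,

such that on this box

$$[a\Pi_z]_{r_1+\theta}\lesssim\delta^{-\theta_2},\qquad[b\Pi_z]_{r_2+\theta}\lesssim\delta^{-\theta_1},\tag{6}$$

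$$K_{s_z}(t,t')=a(t)W_zb(t')^\top+p_z(t)b(t')^\top+a(t)q_z(t')^\top+O(\delta^\beta).\tag{7}$$

At level $0$, $W_z=0$.

*Proof.* Let $z$ have level $j$. Write $s=s_z$, $K=K_s$ and $|\cdot|_l=|\cdot|_{s,\delta_l}$. There are four steps.

*(1) A chain of nodes.* For each $l\le j$, choose a node $z_l$ of level $l$ within distance $\delta_l$ of $s$. All the cutoffs $\zeta_{z_l}$ equal $1$ on $B(s,\delta)$. The chain nodes therefore have disjoint coordinates, and no other node whose cutoff meets this box uses those coordinates.

Let $\Pi_z$ project onto the coordinates of the chain. Put $Y=\sum_lY_{z_l}\pi_{z_l}$ and $X=\sum_lX_{z_l}\pi_{z_l}$. On $B(s,\delta)$,

$$a(t)\Pi_z=(K_tY)(t),\qquad b(t)\Pi_z=(K_t^\top X)(t).$$

Summing Lemma 1(3) over the chain proves (6). It also shows that the Taylor polynomials of these two functions at $s$ are $\bar a=KY$ and $\bar b=K^\top X$. If $j=0$, then $\Pi_z=0$.

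*(2) Telescoping pseudoinverses.* Let $R_l:\mathcal P_1\to\mathcal P_2^*$ be the pseudoinverse of $K$ in the level-$l$ norms, truncated to singular values above $1$. Then $R_0=0$, and each of

$$R_l,\qquad KR_l,\qquad R_lK,\qquad K-KR_lK$$

has level-$l$ norm at most $1$. Put $Z_l=R_l-R_{l-1}$ and $Z_0=0$. Consecutive norms are equivalent by (4), so $Z_l$, $KZ_l$, $Z_lK$ and $KZ_lK$ have level-$l$ norm $O(1)$.

Let $\mathcal H_l$ be $\mathcal P_2^*$ with the norm $(|y|_l^2+|Ky|_l^2)^{1/2}$. Let $\mathcal H_l'$ be $\mathcal P_1^*$ with the norm $(|x|_l^2+|K^\top x|_l^2)^{1/2}$. The maps $y\mapsto(y,Ky)$ and $x\mapsto(x,K^\top x)$ are isometric embeddings of these spaces. Hence the norm of $Z_l:(\mathcal H_l')^*\to\mathcal H_l$ equals the level-$l$ norm of

$$\begin{pmatrix}Z_l&Z_lK\\KZ_l&KZ_lK\end{pmatrix},$$

which is $O(1)$.

Form the Hilbert direct sums $\mathcal H=\bigoplus_{l\le j}\mathcal H_l$ and $\mathcal H'=\bigoplus_{l\le j}\mathcal H'_l$. Let $\Gamma:\mathcal H\to\mathcal P_2^*$ and $\Gamma':\mathcal H'\to\mathcal P_1^*$ add up the components. The block-diagonal operator $Z=\bigoplus_lZ_l$ satisfies

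$$\|Z\|\lesssim1,\qquad R_j=\Gamma Z\Gamma'^\top.\tag{8}$$

*(3) Passing to active directions.* We claim that

$$\Gamma=YG+\Xi,\tag{9}$$

where $G:\mathcal H\to\operatorname{range}\Pi_z$ and $\Xi:\mathcal H\to\mathcal H_j$ have norm $O(1)$.

Take a unit vector $y\in\mathcal H_l$. Using the singular value decomposition at $z_l$, write $y=y^-+y^0+y^+$. The three parts correspond to singular values that are at most $\tau$, active, and above $1/\tau$. This decomposition is linear in $y$.

The norms at $z_l$ agree with $|\cdot|_l$ up to a factor $C$, and $|K-K_{s_{z_l}}|_l\le C\eta\le\tau$. Thus $y^0=Y_{z_l}c$ with $\|c\|\le C$, and

$$|y^-|_l\le C,\quad|Ky^-|_l\le C\tau,\qquad|y^+|_l\le C\tau,\quad|Ky^+|_l\le C.$$

When $l=0$, we have $y^+=0$. By (4),

$$\|y^-\|_{\mathcal H_{l+1}}\le C(L^{-\theta_2}+\tau L^{\alpha_1}),\qquad\|y^+\|_{\mathcal H_{l-1}}\le C(\tau L^{\alpha_2}+L^{-\theta_1}).$$

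Choose $L$ and then $\tau$ so that both bounds, and their analogues for $K^\top$, are at most $\frac14$.

Define $\Lambda:\mathcal H\to\mathcal H$ by moving each $y_l^+$ to level $l-1$ and each $y_l^-$ with $l<j$ to level $l+1$, and discarding the other parts. It is a sum of two shifts, so $\|\Lambda\|\le\frac12$. The discarded parts give

$$\Gamma(I-\Lambda)(y_l)_l=Y\sum_l\pi_{z_l}^\top c_l+y_j^- .$$

The chain nodes have disjoint coordinates, so the map $(y_l)_l\mapsto\sum_l\pi_{z_l}^\top c_l$ has norm at most $C$. So does the map $(y_l)_l\mapsto y_j^-\in\mathcal H_j$. Composing with $(I-\Lambda)^{-1}$ proves (9). In the same way, $\Gamma'=XG'+\Xi'$.

*(4) Expanding.* By (8) and (9),

$$KR_jK=(\bar aG+K\Xi)\,Z\,(\bar bG'+K^\top\Xi')^\top .$$

The operators $K\Xi$, $K^\top\Xi'$ and $K-KR_jK$ have level-$j$ norm $O(1)$. Therefore

$$K=\bar aW_z\bar b^\top+\bar p\,\bar b^\top+\bar a\,\bar q^\top+E,$$

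where

$$W_z=GZG'^\top,\qquad\bar p=K\Xi ZG'^\top,\qquad\bar q=K^\top\Xi'Z^\top G^\top,$$

and $\|W_z\|,|\bar p|_j,|\bar q|_j,|E|_j\lesssim1$. On the box, the polynomials $\bar p,\bar q$ are thus atoms, and $E(t,t')=O(\delta^\beta)$.

By (6), the Taylor remainders $e_1=a\Pi_z-\bar a$ and $e_2=b\Pi_z-\bar b$ are also atoms. Put $p_z=\bar p-e_1W_z$ and $q_z=\bar q-e_2W_z^\top$. Substituting gives (7), since every additional term contains one atom of each type and is $O(\delta^{\alpha_1+\alpha_2})$. ∎

### B.4 Absorbing the middle matrix

**Lemma 4 (Splitting).** Let $P,Q$ be linear maps from $\mathbb R^n$ into Hilbert spaces. Suppose that

$$PDQ^\top=UQ^\top+PV^\top+E,\qquad\|D\|,\|U\|,\|V\|,\|E\|\le1 .$$

Then $D=A+B$, where $\|A\|$, $\|PA\|$, $\|B\|$ and $\|QB^\top\|$ are bounded by an absolute constant.

*Proof.* Define the stacked operators

$$\hat P=\begin{pmatrix}P\\I\end{pmatrix},\quad\hat Q=\begin{pmatrix}Q\\I\end{pmatrix},\quad\hat U=\begin{pmatrix}U\\D\end{pmatrix},\quad\hat V=\begin{pmatrix}V\\D^\top\end{pmatrix},\quad\hat E=\begin{pmatrix}E&-U\\-V^\top&-D\end{pmatrix}.$$

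Comparing blocks gives $\hat PD\hat Q^\top=\hat U\hat Q^\top+\hat P\hat V^\top+\hat E$. The pseudoinverses $\hat P^+,\hat Q^+$ are left inverses of norm at most $1$, and $\hat P\hat P^+,\hat Q\hat Q^+$ are orthogonal projections. Multiply on the left by $\hat P^+$ and on the right by $(\hat Q^+)^\top$. This yields $D=A+B$ with

$$A=\hat P^+\bigl(\hat U+\hat E(\hat Q^+)^\top\bigr),\qquad B^\top=\hat Q^+\hat V.$$

Both $\hat PA$ and $\hat QB^\top$ are bounded by an absolute constant, as required. ∎

**Proof of Theorem 1 (Smooth encoders of linear width).** At each level, take a smooth partition of unity $\{\chi_z\}$ at that scale, with $\chi_z$ supported in $B(s_z,\frac23\delta_z)$. Put $W^j=\sum_{z\text{ of level }j}\chi_zW_z$. Then $W^0=0$.

Let $z,z'$ have levels $j,j+1$, with $\chi_z\chi_{z'}\not\equiv0$, and write $\delta=\delta_{j+1}$. Since $L\ge5$, the box $\Omega=B(s_{z'},\delta)$ lies in $B(s_z,\delta_j)$. Subtract the two instances of (7) and use Lemma 1(1). For $D=W_{z'}-W_z$ and $t,t'\in\Omega$, this gives

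$$a(t)Db(t')^\top=(p_z-p_{z'})(t)\,b(t')^\top+a(t)\,(q_z-q_{z'})(t')^\top+O(\delta^\beta).$$

Only the coordinates of $\Pi_z$ and $\Pi_{z'}$ occur in this identity. Restrict to their union. Regard $P=\delta^{-\alpha_1}a$ and $Q=\delta^{-\alpha_2}b$ as operators into $L^2(\Omega;H_1)$ and $L^2(\Omega;H_2)$, with normalized measure. After division by $\delta^\beta$, the identity is the hypothesis of Lemma 4, up to a constant factor.

We obtain $D=A_{zz'}+B_{zz'}$, with both matrices bounded and supported on these coordinates. For every unit vector $c$, the function $aA_{zz'}c$ has normalized $L^2$ norm $O(\delta^{\alpha_1})$ on $\Omega$. By (6), $[aA_{zz'}]_{r_1+\theta}\lesssim\delta^{-\theta_2}$ there. So (A1) shows that $aA_{zz'}$ is an atom of type 1 on $\Omega$. Likewise, $bB_{zz'}^\top$ is an atom of type 2.

By (A2), the sums over all such pairs,

$$\varphi_j=\sum_{z,z'}\chi_z\chi_{z'}\,aA_{zz'},\qquad\psi_j=\sum_{z,z'}\chi_z\chi_{z'}\,bB_{zz'}^\top,$$

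are atoms on $\mathcal S$. They satisfy

$$a(W^{j+1}-W^j)b^\top=\varphi_jb^\top+a\psi_j^\top.$$

Now set $t'=t$ in (7), use (3), and average over the nodes of level $j$ with weights $\chi_z$. Telescoping $W^j$ gives, for every finite $j\le j_*$,

$$T=\Phi_jb^\top+a\Psi_j^\top+O(\delta_j^\beta),$$

where

$$\Phi_j=\sum_{l<j}\varphi_l+\sum_{z\text{ of level }j}\chi_zp_z,\qquad\Psi_j=\sum_{l<j}\psi_l+\sum_{z\text{ of level }j}\chi_zq_z .$$

By (A2), (A3) and (5), the encoders $f=[\Phi_j\ \ a]$ and $g=[b\ \ \Psi_j]$ have norm $O(1)$ in $C^{\alpha_1}$ and $C^{\alpha_2}$ respectively. Their width is $2w_0=O(d)$.

If $\varepsilon>0$, take $j=j_*$. The error is $O(\varepsilon)$ because $\delta_{j_*}^\beta<L^\beta\varepsilon/\eta$. If $\varepsilon=0$, let $j\to\infty$. Then $\Phi_j$ and $\Psi_j$ converge uniformly to $\sum_l\varphi_l$ and $\sum_l\psi_l$, which obey the same norm bounds, and the representation is exact. Undoing the normalization of $T$ completes the proof. ∎

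**Proof of Corollary 1 (The truncation term is attained).** Let $\mathcal E=\sup_s\sum_{k>d}\sigma_k(s)^2$. Then $\sigma_{2d+1}(s)^2\le\mathcal E/d$ for all $s$. Apply Theorem 1 with $2d$ in place of $d$, and put $\Delta=T-fg^\top$. We have $\|\Delta(s)\|^2\lesssim\mathcal E/d$ and $w=O(d)$.

Since $f(s)g(s)^\top$ has rank at most $w$, the $(w+k)$th singular value of $\Delta(s)$ is at most $\sigma_k(s)$. Hence

$$\|\Delta(s)\|_{\mathrm{HS}}^2\le(w+d)\|\Delta(s)\|^2+\sum_{k>d}\sigma_k(s)^2\lesssim\mathcal E .$$

The Hilbert–Schmidt norm equals the $L^2$ norm of the kernel. ∎

## Appendix C: Proofs for Section 4

**Proof of Theorem 2 (Rank one can force width $\Omega(N)$).** Identify $H_1$ and $H_2$ isometrically with $\mathbb R^N$. Let $x,y$ be the first two state coordinates, measured from the center of the cube. Our targets ignore the other coordinates, which we hold fixed. If $m=1$, omit $y$.

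Suppose that $T=fg^\top$ with $w(\lceil\alpha_1\rceil+\lceil\alpha_2\rceil)<N$. Let $\mathcal L(y)$ be the span of the columns of

$$\partial_x^if(0,y)\quad(0\le i<\alpha_1),\qquad\partial_x^ig(0,y)\quad(0\le i<\alpha_2).$$

This is a proper subspace of $\mathbb R^N$. Applying Taylor's theorem to each encoder gives

$$\xi^\top T(x,y)\,\xi=O(|x|^{\alpha_1+\alpha_2})\qquad\text{for }\xi\perp\mathcal L(y).\tag{10}$$

We exhibit targets for which this is impossible. In this appendix, constants may depend on the target and the encoders.

*Case 1: $\beta<\alpha_1+\alpha_2$.* Put $c(t)=(\cos t,\cos2t,\dots,\cos Nt)^\top$ and

$$T=|x|^\beta\,c(\log|x|)\,c(\log|x|)^\top,$$

with $T=0$ at $x=0$. Its $i$th derivative is $O(|x|^{\beta-i})$ for every $i$, so $T\in C^\beta$.

Choose a unit vector $\xi\perp\mathcal L(0)$. By (10), $\xi^\top c(t)\to0$ as $t\to-\infty$. This function is periodic, so it vanishes identically. The cosines are linearly independent, which forces $\xi=0$, a contradiction.

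*Case 2: $m\ge2$ and $\alpha_1+\alpha_2\le\beta<\beta^\star$.* Here the pair carries. Put

$$k=\lfloor\alpha_1\rfloor+\lfloor\alpha_2\rfloor+1,\qquad\vartheta=\min(\{\alpha_1\},\{\alpha_2\}),\qquad\omega=\beta-k.$$

Then $k<\alpha_1+\alpha_2$ and $0<\omega<\vartheta<1$. With the standard basis $e_0,\dots,e_{N-1}$, define

$$c(x,y)=\sum_{n\ge0}2^{-n\omega}\exp(-4^nx^2)\cos(2^ny)\,e_{n\bmod N},\qquad T=x^kcc^\top .$$

We first check that $T\in C^\beta$. Summing geometric series shows that $c\in C^\omega$, and that $\partial^\nu c=O(|x|^{\omega-|\nu|})$ for $|\nu|\ge1$. The matrix $h=cc^\top$ has the same two properties.

Away from $x=0$, each order-$k$ derivative of $T$ is a linear combination of $h$ and terms $x^{|\nu|}\partial^\nu h$ with $|\nu|\ge1$. Each of the latter terms is $O(|x|^\omega)$ and has gradient $O(|x|^{\omega-1})$, so it extends to a $C^\omega$ function. The lower-order derivatives extend continuously by zero. Thus $T\in C^{k+\omega}$.

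Divide (10) by $x^k$ and let $x\to0$. This gives $\xi^\top c(0,y)=0$ for every $\xi\perp\mathcal L(y)$. In other words, $c(0,y)\in\mathcal L(y)$ for every $y$.

The space $\mathcal L(y)$ is the column space of a matrix that is $C^\vartheta$ in $y$. Choose an interior point $y_0$ at which its rank is maximal. The rank is constant near $y_0$, so the orthogonal projection onto $\mathcal L(y)$ is $C^\vartheta$ there. For a unit vector $\xi\perp\mathcal L(y_0)$, it follows that

$$\phi(y):=\xi^\top c(0,y)=O(|y-y_0|^\vartheta).$$

The series defines a bounded function $\phi$ on all of $\mathbb R$, so this estimate holds on all of $\mathbb R$.

Take a Schwartz function $\psi$ whose Fourier transform is supported in $(\frac12,2)$ and equals $1$ at $1$. It isolates a single term of the series:

$$\tfrac12\,2^{-n\omega}\,|\xi_{n\bmod N}|=\Bigl|\int\phi(y_0+2^{-n}t)\,\psi(t)\,dt\Bigr|=O(2^{-n\vartheta}).$$

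Let $n\to\infty$ in each residue class modulo $N$. Since $\omega<\vartheta$, we obtain $\xi=0$, a contradiction.

*One target for all widths.* Both arguments use only a neighborhood of the center. For each $N$, multiply the example by a smooth cutoff equal to $1$ near the center. Rescale these examples into disjoint subcubes, embed each $\mathbb R^N$ isometrically in $H_1$ and $H_2$, and choose positive amplitudes that make the $C^\beta$ norms summable.

The sum is $C^\beta$ and has rank at most one. A head of width $w$ for the sum gives, by restriction and projection, a head of width $w$ for every example near its center. This is impossible for large $N$. ∎

**Proof of Corollary 2 (Equal exponents).** By Definition 2, $\beta^\star(\alpha,\alpha)=2\alpha$ for $j\le\alpha\le j+\frac12$, and $\beta^\star(\alpha,\alpha)=\alpha+j+1$ for $j+\frac12<\alpha<j+1$. This function is strictly increasing in $\alpha$. Theorem 1 gives bounded width when $\beta^\star(\alpha,\alpha)<\beta$, and Theorem 2 excludes it when $\beta^\star(\alpha,\alpha)>\beta$. Thus $\alpha^\star$ is the generalized inverse of this function, which is the table in the statement. ∎
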